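# The Monotonicity Defect of Cartesian *P*-transformations and Its Extremal Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Qi extended the theory of strongly monotone semidefinite linear complementarity problems to transformations with the Cartesian $P$-property. We study how far this extension reaches. Our measure is the *monotonicity defect*: the least rank of a correction that makes a transformation strongly monotone after a positive scaling of its $m$ blocks. For $m\ge2$, a method of Agrachev bounds the defect of a Cartesian $P$-transformation by $m-2$, whatever the block sizes. We prove that this bound is attained, for suitable block sizes, if and only if $m=2,3,4,6$ or $10$. For every $m\ge 2$ we construct a Cartesian $P$-transformation with blocks of order 8 and defect at least $(8m-22)/9$, whereas a $P$-matrix of order $m$ has defect at most $m/2$. These results determine the largest defect for all $m\le13$ and for $m=15,19$. The examples are built from the Hopf maps, and the obstruction comes from the Bott–Milnor theorem.

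**Keywords:** Cartesian $P$-property – SDLCP – Block scaling – Yuan's lemma – Hopf maps

## 1. Introduction

Much of the theory of the *semidefinite linear complementarity problem* (SDLCP) was first developed under monotonicity assumptions. Chen and Qi [6], adapting a notion of Facchinei and Pang [9], showed that the weaker Cartesian $P$-property is enough for unique solvability, for Lipschitz stability, and for the analysis of merit function and continuation methods. A nonmonotone problem may, however, be a monotone one whose blocks have been badly scaled. It is therefore natural to ask how far beyond the monotone theory the Cartesian $P$-property can go once scaling is allowed.

We first fix the setting. Let $\mathcal S$ be the space of block-diagonal real symmetric matrices with $m$ blocks of orders $n_1,\dots,n_m$, with inner product $\langle X,Y\rangle=\operatorname{tr}[XY]$. For a linear transformation $L:\mathcal S\to\mathcal S$ and $Q\in\mathcal S$, the problem SDLCP$(L,Q)$ asks for $X\in\mathcal S$ with

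$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad\langle X,Y\rangle=0. \tag{1}$$

Write $X_\nu$ and $L_\nu(X)$ for the $\nu$th blocks of $X$ and $L(X)$, and put

$$q_\nu(X):=\langle X_\nu,L_\nu(X)\rangle,\qquad \alpha(L):=\min_{\|X\|=1}\ \max_{1\le\nu\le m}q_\nu(X).$$

The transformation $L$ is *strongly monotone* if $\sum_\nu q_\nu$ is positive definite. It has the *Cartesian $P$-property* if $\alpha(L)>0$. In the latter case (1) has a unique solution $\varphi(L,Q)$, which is Lipschitz in $Q$ with constant $\alpha(L)^{-1}$ [6, Corollary 3 and Proposition 4].

Multiplying each $Y_\nu$ by a number $\theta_\nu>0$ does not change the solutions of (1), but it replaces $\sum_\nu q_\nu$ by $\sum_\nu\theta_\nu q_\nu$. We call the least number of nonpositive eigenvalues of such a sum the *monotonicity defect* $\delta(L)$. Let $\delta_m$ be the supremum of $\delta(L)$ over all Cartesian $P$-transformations with $m$ blocks of arbitrary orders.

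Earlier work gives the following information on $\delta_m$. Yuan's lemma on two quadratic forms [17] yields $\delta_2=0$. Chen and Yuan [7] proved that if the maximum of three quadratic forms is nonnegative, then some convex combination has at most one negative eigenvalue. This yields $\delta_3\le1$, and equality holds because a $P$-matrix of order 3 need not be diagonally stable; see [4]. The spectral sequence of Agrachev [2], developed further by Agrachev and Lerario [3], gives $\delta_m\le m-2$ for every $m\ge2$. We include that deduction below and do not claim it as new.

Related questions about scaling arise for the structured singular value [16] and for the optimized handicap of E.-Nagy and Végh [8]. Those works concern the *size* of the violation that remains after scaling, whereas the defect counts its *directions*.

In this paper we prove the following.

(a) For $m\ge2$, we have $\delta_m=m-2$ if and only if $m\in\{2,3,4,6,10\}$. For every other $m\ge 2$, $\delta_m\le m-3$.

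(b) For $m\ge2$, we have $\delta_m\ge(8m-22)/9$, and blocks of order 8 suffice for this lower bound.

(c) If all blocks have order 1, a Cartesian $P$-transformation has defect at most $\lfloor m/2\rfloor$.

Thus the gain of the Cartesian $P$-property over scaled strong monotonicity is confined to fewer than $m$ directions, however large the blocks are. For $m\ge6$ the largest gain requires blocks of order greater than 1. Our bounds coincide for $m\le13$ and $m=15,19$; for the remaining $m$ we do not determine $\delta_m$.

The upper bound in (a) holds for arbitrary systems of quadratic forms. It therefore also decides for which $m$ the bound $m-2$ in the extension of Yuan's lemma is sharp. The Hopf maps are familiar examples in the topology of quadratic maps [2, 3], and topological obstructions were applied to linear families of symmetric matrices in [1, 10]. Those two papers treat families of nonsingular matrices or of matrices with simple eigenvalues. Here the inertia may vary within the family, and the main new step, Lemma 3, deals with that variation. To our knowledge, (a) and (b) have not appeared before.

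Section 2 introduces the defect and treats the two extreme block structures. Section 3 proves the upper bounds. Section 4 constructs the examples and shows that no such upper bound holds under the $P_2$-property of Gowda and Song [11]. Section 5 concludes.

**Notation.** $\mathcal S_\nu$ is the space of symmetric matrices of order $n_\nu$, and $\operatorname{Diag}(X_1,\dots,X_m)$ is the matrix with the indicated blocks. The adjoint of a linear map $U$ is $U^*$. We write $\theta>0$ when all components of $\theta\in\mathbb R^m$ are positive, and $\Delta:=\{\theta\ge0:\sum_\nu\theta_\nu=1\}$. The eigenvalues of a quadratic form are those of the self-adjoint operator that represents it.

## 2. The monotonicity defect

For $\theta\in\mathbb R^m$ let $\Theta(X):=\operatorname{Diag}(\theta_1X_1,\dots,\theta_mX_m)$ and

$$q_\theta(X):=\langle X,\Theta L(X)\rangle=\sum_{\nu=1}^m\theta_\nu q_\nu(X).$$

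**Definition 1.** *The monotonicity defect $\delta(L)$ of a linear transformation $L:\mathcal S\to\mathcal S$ is the minimum, over $\theta>0$, of the number of nonpositive eigenvalues of $q_\theta$.*

A blockwise congruence $(X_\nu,Y_\nu)\mapsto(G_\nu X_\nu G_\nu^T,\,G_\nu^{-T}Y_\nu G_\nu^{-1})$ preserves each $\langle X_\nu,Y_\nu\rangle$. Allowing such changes of variables in addition to scaling would therefore not lower the defect. The next result gives two other descriptions of it.

**Proposition 1.** *For a linear transformation $L:\mathcal S\to\mathcal S$ and an integer $r\ge0$, the following are equivalent:*

*(i) $\delta(L)\le r$.*

*(ii) $\Theta L+K$ is strongly monotone for some $\theta>0$ and some linear $K$ of rank at most $r$.*

*(iii) For some $\theta>0$, $q_\theta$ is positive definite on a subspace of codimension at most $r$.*

*In (ii) one can take $K=UU^*$ with $U:\mathbb R^r\to\mathcal S$.*

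*Proof.* For (i) $\Rightarrow$ (ii), let $K$ be a large multiple of the orthogonal projection onto the nonpositive eigenspaces of $q_\theta$. For (ii) $\Rightarrow$ (iii), use the kernel of $K$. The Courant–Fischer theorem gives (iii) $\Rightarrow$ (i). □

The defect bounds the number of unknowns that remain if strongly monotone problems are regarded as solved.

**Corollary 1.** *Let $r=\delta(L)$, and let $M=\Theta L+UU^*$ be strongly monotone as in Proposition 1. Then the solutions of SDLCP$(L,Q)$ are the matrices $\varphi(M,\Theta Q-Uv)$, where $v\in\mathbb R^r$ solves*

$$v=U^*\varphi(M,\Theta Q-Uv). \tag{2}$$

*Proof.* We have $\Theta(L(X)+Q)=M(X)+\Theta Q-Uv$ for $v=U^*X$, and $\Theta$ preserves the conditions on $Y$ in (1). □

We now consider the two extreme block structures.

**Proposition 2.** *Let $L$ have the Cartesian $P$-property. If $m=1$, then $\delta(L)=0$. If $n_1=\dots=n_m=1$, then $\delta(L)\le\lfloor m/2\rfloor$.*

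*Proof.* The first statement is immediate. In the second case $\mathcal S=\mathbb R^m$ and $q_i(x)=x_i(Lx)_i$. We show by induction on dimension that every subspace $E\subseteq\mathbb R^m$ contains a subspace $W$, with $\dim W\ge\frac12\dim E$, on which $q_\theta$ is positive definite for some $\theta\ge0$.

This is trivial for $E=\{0\}$. Otherwise choose $v\in E$ and $i$ with $q_i(v)>0$, and let

$$E':=\{x\in E:\ x_i=(Lx)_i=0\}.$$

Then $v\notin E'$ and $\dim E'\ge\dim E-2$. Take $W'\subseteq E'$ and $\theta'$ from the induction hypothesis. For $w\in W'$ we have $q_i(w+sv)=s^2q_i(v)$. Hence $q_{\theta'}+\tau q_i$ is positive definite on $W'\oplus\mathbb Rv$ for large $\tau$, which completes the induction.

Finally, take $E=\mathbb R^m$ and perturb $\theta$ slightly to make it positive. □

## 3. Upper bounds on the defect

For $m\ge2$ define

$$u(m):=\begin{cases}m-2&\text{if } m\in\{2,3,4,6,10\},\\ m-3&\text{otherwise.}\end{cases}$$

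The main result of this section bounds the defect by $u(m)$, with an arbitrarily small loss in the modulus $\alpha(L)$.

**Proposition 3.** *Let $m\ge2$, let $L$ have the Cartesian $P$-property, and let $0<a<\alpha(L)$. Then there are $\theta\in\Delta$ with $\theta>0$ and a subspace $W\subseteq\mathcal S$ of codimension at most $u(m)$ such that*

$$q_\theta(X)\ge a\|X\|^2\qquad\text{for all }X\in W.$$

*In particular, $\delta(L)\le u(m)$.*

Let $\lambda_j(\theta)$ be the $j$th smallest eigenvalue of $q_\theta$. Since $q_\theta\le\max_\nu q_\nu$ for $\theta\in\Delta$, letting $a\uparrow\alpha(L)$ gives a two-sided estimate for the constant in the Lipschitz bound of [6].

**Corollary 2.** *If $m\ge2$ and $L$ has the Cartesian $P$-property, then*

$$\max_{\theta\in\Delta}\lambda_1(\theta)\ \le\ \alpha(L)\ \le\ \max_{\theta\in\Delta}\lambda_{u(m)+1}(\theta).$$

Proposition 3 follows from a statement about arbitrary quadratic forms.

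**Proposition 4.** *Let $m\ge2$, and let $A_1,\dots,A_m$ be real symmetric matrices of order $N$ with*

$$\max_{1\le\nu\le m}x^TA_\nu x>0\qquad\text{for all }x\ne0. \tag{3}$$

*Then $A(\theta):=\sum_\nu\theta_\nu A_\nu$ has at most $u(m)$ nonpositive eigenvalues for some $\theta\in\Delta$.*

If (3) holds only with $\ge$, we may apply Proposition 4 to $A_\nu+\epsilon I$ and let $\epsilon\downarrow0$. This gives a convex combination with at most $u(m)$ negative eigenvalues, which is the form of the results in [7, 17].

The proof uses the following published theorem.

**Theorem 1** (Bott–Milnor; see [15]). *Let $r\ge1$. If a real vector bundle over the sphere $S^r$ has nonzero Stiefel–Whitney class $w_r$, then $r\in\{1,2,4,8\}$.*

All cohomology below has coefficients in $\mathbb Z/2$. The compact sets that occur are semialgebraic, so they can be triangulated compatibly with the inclusions we use. We need the Vietoris–Begle theorem, the Leray spectral sequence [5], and three further standard facts.

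**(F1) Alexander duality.** If $D\subset\mathbb R^{r+1}$ is a compact polyhedron, then $H^i(D)=0$ for $i>r$. For $r\ge1$ there is an isomorphism $H^r(D)\cong\tilde H_0(\mathbb R^{r+1}\setminus D)$, natural with respect to inclusions.

**(F2) The projective bundle theorem** [13]. Let $V$ be a real vector bundle of rank $k$ over $D$, and let $z$ be the first Stiefel–Whitney class of the tautological line bundle over $P(V)$. Then $H^*(P(V))$ is a free $H^*(D)$-module with basis $1,z,\dots,z^{k-1}$, and

$$z^k=\sum_{i=1}^kw_i(V)z^{k-i}. \tag{4}$$

**(F3) Real $K$-theory** [13, 14]. The reduced group $\widetilde{KO}$ is part of a cohomology theory, and so has Mayer–Vietoris sequences. The total Stiefel–Whitney class extends to virtual bundles and satisfies $w(\xi+\xi')=w(\xi)w(\xi')$.

For the next three lemmas assume (3). Put $r:=m-2$ and regard $\Delta$ as a simplex in $\mathbb R^{r+1}$. Let $k\ge1$ be the largest number of positive eigenvalues of $A(\theta)$ for $\theta\in\Delta$. Fix

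$$0<\epsilon<\min_{\|x\|=1}\max_\nu x^TA_\nu x,$$

and define

$$B:=\{(\theta,[x])\in\Delta\times\mathbb{RP}^{N-1}:\ x^TA(\theta)x\ge\epsilon\|x\|^2\}.$$

Let $\pi:B\to\Delta$ be the projection, and put $B_D:=\pi^{-1}(D)$. We regard classes on $D$ as classes on $B_D$ through $\pi^*$. Let $z\in H^1(B)$ be the pullback of the first Stiefel–Whitney class of the tautological line bundle over $\mathbb{RP}^{N-1}$.

Let $V(\theta)$ be the sum of the eigenspaces of $A(\theta)$ with eigenvalue at least $\epsilon$, and put

$$\Omega_j:=\{\theta\in\Delta:\dim V(\theta)>j\},\qquad\Omega:=\Omega_{k-1}.$$

These sets are compact, and $\Omega_j=\emptyset$ for $j\ge k$. On $\Omega$, exactly $k$ eigenvalues are at least $\epsilon$ and the others are nonpositive. The spaces $V(\theta)$ therefore form a vector bundle $V$ of rank $k$ over $\Omega$.

The first lemma applies the method of [2, 3].

**Lemma 1.** *The following statements hold.*

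*(i) $H^*(B)=(\mathbb Z/2)[z]/(z^N)$, and $B_\Omega$ deformation retracts onto $P(V)$.*

*(ii) $N-k\le r$.*

*(iii) If $N-k=r\ge1$, then $w_r(-V)\ne0$ in $H^r(\Omega)$.*

*Proof.* (i) The fibers of $B\to\mathbb{RP}^{N-1}$ are nonempty, compact and convex. The Vietoris–Begle theorem gives the first claim.

For $(\theta,[x])\in B$ write $x=x'+x''$, with $x'\in V(\theta)$ and $x''\perp V(\theta)$. The matrix $A(\theta)-\epsilon I$ is negative definite on $V(\theta)^\perp$. Hence $x'\ne0$, and $(\theta,[x'+tx''])\in B$ for $0\le t\le1$. This retracts $\pi^{-1}(\theta)$ onto the projective space of $V(\theta)$. The retraction depends continuously on $\theta\in\Omega$, which proves the second claim.

(ii) By the retraction just given, $H^j(\pi^{-1}(\theta))$ is generated by $z^j$, and it is nonzero exactly when $\theta\in\Omega_j$. Since $\pi$ is proper, $R^j\pi_*(\mathbb Z/2)$ is the constant sheaf on $\Omega_j$, extended by zero. The Leray spectral sequence therefore reads

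$$E_2^{i,j}=H^i(\Omega_j)\ \Longrightarrow\ H^{i+j}(B). \tag{5}$$

Its terms vanish for $j\ge k$, and by (F1) also for $i>r$. Since $H^{N-1}(B)\ne0$, we obtain $N-1\le r+k-1$.

(iii) Now $E_2^{r,k-1}=H^r(\Omega)$ is the only term of total degree $N-1$ that can be nonzero. It lies in the top row, so no differential enters it. Thus the edge homomorphism $H^{N-1}(B)\to H^r(\Omega)$ is injective. By naturality of (5), this homomorphism factors through $H^{N-1}(B_\Omega)$. It follows that $z^{N-1}=z^{k-1+r}$ is nonzero on $P(V)$.

Let $\gamma_i$ be the coefficient of $z^{k-1}$ when $z^{k-1+i}$ is expanded in the basis of (F2). Then $\gamma_0=1$. Multiplying (4) by $z^{i-1}$ gives $\sum_{j=0}^i w_j(V)\gamma_{i-j}=0$ for $i\ge1$, so $\gamma_i=w_i(-V)$.

The other coefficients in the expansion of $z^{k-1+r}$ have degree greater than $r$, and they vanish by (F1). Hence

$$0\ne z^{k-1+r}=w_r(-V)z^{k-1}.\qquad\square$$

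In the next two lemmas suppose that $N-k=r\ge1$. Theorem 1 cannot yet be applied, because $\Omega$ need not be a sphere. Nor is Lemma 1(iii) restrictive by itself: for every $r\ge1$, the $r$-torus embeds in $\mathbb R^{r+1}$ and carries a bundle with $w_r\ne0$. We must use the cohomology of $B$ in a second degree.

Since $H^r(\Omega)\ne0$, the set $\Omega$ is neither empty nor all of $\Delta$. Choose a base point in $\Omega$. Let $U_1,\dots,U_s$ be the connected components of $\Delta\setminus\Omega$, and put $D_j:=\Delta\setminus U_j$. The sets $D_j$ are compact and their intersection is $\Omega$.

**Lemma 2.** *The restriction maps induce isomorphisms*

$$\bigoplus_{j=1}^sH^i(D_j)\cong H^i(\Omega)\quad(i\ge1),\qquad\bigoplus_{j=1}^s\widetilde{KO}(D_j)\cong\widetilde{KO}(\Omega).$$

*Proof.* Put $C_j:=D_1\cap\dots\cap D_j$. The components are disjoint, so $C_j\cup D_{j+1}=\Delta$, which is contractible. For any reduced cohomology theory $\tilde h$, the Mayer–Vietoris sequence then gives $\tilde h(C_j)\oplus\tilde h(D_{j+1})\cong\tilde h(C_{j+1})$. Induction on $j$ finishes the proof. □

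Let $R_j\subseteq H^*(\Omega)$ be the image of the positive-degree cohomology of $D_j$. By Lemma 2, the positive-degree part of $H^*(\Omega)$ is $R_1\oplus\dots\oplus R_s$. Each $R_j$ is graded, is closed under multiplication, and consists of nilpotent elements. Thus $1+R_j$ is a multiplicative group.

The key point is that a single component of $\Delta\setminus\Omega$ accounts for the whole class $w(V)$.

**Lemma 3.** *There is an index $j$ such that $w(V)\in1+R_j$.*

*Proof.* By Lemma 1(iii), $w(V)\ne1$. Choose $j$ such that $w(V)-1$ has a nonzero component in $R_j$. Put

$$D:=D_j,\qquad D':=\Omega\cup U_j=\Delta\cap\bigcap_{j'\ne j}D_{j'}.$$

These sets are compact, with $D\cup D'=\Delta$ and $D\cap D'=\Omega$. By Lemma 2 we can write

$$w_i(V)=a_i|_\Omega+b_i|_\Omega,\qquad a_i\in H^i(D),\quad b_i\in H^i(D'),\quad 1\le i\le k,$$

where $a_i|_\Omega$ is the $R_j$-component of $w_i(V)$. By the choice of $j$, some $a_i|_\Omega$ is nonzero.

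Consider the classes

$$\sigma:=\sum_{i=1}^ka_iz^{k-i}\in H^k(B_D),\qquad\sigma':=z^k+\sum_{i=1}^kb_iz^{k-i}\in H^k(B_{D'}).$$

By (4) they agree on $B_\Omega$. The Mayer–Vietoris sequence shows that they are restrictions of one class in $H^k(B)$. By Lemma 1(i), that class is $0$ or $z^k$. It is not $0$, because $\sigma|_{B_\Omega}\ne0$ by (F2). Therefore, on $B_\Omega$,

$$\sum_{i=1}^ka_iz^{k-i}=z^k=\sum_{i=1}^kw_i(V)z^{k-i}.$$

Comparing coefficients gives $w_i(V)=a_i|_\Omega\in R_j$ for $1\le i\le k$. □

*Proof of Proposition 4.* The least number of nonpositive eigenvalues of $A(\theta)$ is $N-k$. By Lemma 1(ii) it is at most $r=m-2$. It remains to show that $N-k=r\ge1$ forces $r\in\{1,2,4,8\}$.

Number the components so that $w(V)\in1+R_1$. By Lemma 2 there are $\xi_j\in\widetilde{KO}(D_j)$ with $[V]-k=\sum_j\xi_j|_\Omega$. Put

$$g_1:=w(\xi_1)|_\Omega\cdot w(V)^{-1},\qquad g_j:=w(\xi_j)|_\Omega\quad(j\ge2).$$

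Then $g_j\in1+R_j$ and $g_1\cdots g_s=1$.

We claim that every $g_j$ equals 1. If not, take the least positive degree in which some $g_j$ has a nonzero term. The terms of that degree sum to zero, which contradicts the directness of $R_1\oplus\dots\oplus R_s$.

In particular $w(\xi_1)|_\Omega=w(V)$. Lemma 1(iii) now gives

$$w_r(-\xi_1)\ne0\quad\text{in }H^r(D_1). \tag{6}$$

The complement of $D_1$ in $\mathbb R^{r+1}$ is the union of the two connected sets $U_1$ and $\mathbb R^{r+1}\setminus\Delta$. If $U_1$ met the boundary $\partial\Delta$, this union would be connected, and (F1) would contradict (6). Hence $\partial\Delta\subseteq D_1$, and the inclusion

$$\mathbb R^{r+1}\setminus D_1\ \subseteq\ \mathbb R^{r+1}\setminus\partial\Delta$$

is a bijection on connected components. By (F1), the restriction $H^r(D_1)\to H^r(\partial\Delta)$ is an isomorphism.

So $-\xi_1$ restricts to a virtual bundle over $\partial\Delta\cong S^r$ with $w_r\ne0$. After adding a trivial bundle it is represented by a vector bundle, and Theorem 1 gives $r\in\{1,2,4,8\}$. □

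*Proof of Proposition 3.* The forms $q_\nu(X)-a\|X\|^2$ on $\mathcal S$ satisfy (3). By Proposition 4, there is $\theta\in\Delta$ for which $q_\theta(X)-a\|X\|^2$ is positive definite on a subspace of codimension at most $u(m)$. This remains true after a small perturbation of $\theta$ within $\Delta$, so we may take $\theta>0$. □

## 4. Transformations with large defect

For an integer $p\ge1$, let $c(p)$ be the least number of terms from $\{1,2,3,5,9\}$, with repetition allowed, whose sum is $p$. For $m\ge2$ put

$$\ell(m):=m-1-c(m-1).$$

We have $c(t)=1$ for $t=1,2,3,5$ and $c(t)=2$ for $t=4,6,7,8$. Dividing $p$ by 9 with remainder gives $c(p)\le(p+14)/9$. Hence

$$\ell(m)\ge\frac{8m-22}{9}. \tag{7}$$

**Proposition 5.** *Let $m\ge2$ and $n_\nu\ge8$ for all $\nu$. Then there is a Cartesian $P$-transformation $L:\mathcal S\to\mathcal S$ such that, for every $\theta>0$, the form $q_\theta$ is negative definite on a subspace of dimension $\ell(m)$. Consequently $\delta(L)\ge\ell(m)$, and $\Theta L+K$ is not even monotone when $\theta>0$ and $\operatorname{rank}K<\ell(m)$.*

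The proof has two parts. We first find suitable quadratic forms, and then realize them as the block forms of a transformation defined on all of $\mathcal S$.

**Lemma 4.** *For $m\ge2$ there are a Euclidean space $\mathcal H$, subspaces $\mathcal H_1,\dots,\mathcal H_m$ of dimension at most 32 that span $\mathcal H$, and quadratic forms $p_1,\dots,p_m$ on $\mathcal H$ such that:*

*(i) $p_\nu(v)$ depends only on the orthogonal projection of $v$ onto $\mathcal H_\nu$.*

*(ii) $\sum_\nu p_\nu=0$, and $\max_\nu p_\nu(v)>0$ for all $v\ne0$.*

*(iii) Every linear combination of the $p_\nu$ is nonpositive on a subspace of dimension $\ell(m)$.*

*Proof.* Write $m-1=\sum_{i=1}^c(r_i+1)$, with $c=c(m-1)$ and $r_i\in\{0,1,2,4,8\}$. Then $\sum_ir_i=\ell(m)$.

Let $\mathbb F_i$ be the zero algebra, the reals, the complex numbers, the quaternions or the octonions, chosen to have dimension $r_i$. On $\mathbb F_i\times\mathbb F_i$ consider the Hopf map

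$$h_i(a,b):=\bigl(|a|^2-|b|^2,\ 2ab\bigr)\in\mathbb R\times\mathbb F_i.$$

It has $r_i+1$ real quadratic components. Since $|ab|=|a||b|$, it vanishes only at the origin.

Put $\mathcal H:=\bigoplus_i(\mathbb F_i\times\mathbb F_i)$. List the components of $h_1,\dots,h_c$ as forms $t_1,\dots,t_{m-1}$ on $\mathcal H$, set $t_0=t_m=0$, and define

$$p_\nu:=t_\nu-t_{\nu-1},\qquad\nu=1,\dots,m.$$

Let $\mathcal H_\nu$ be the sum of the summands $\mathbb F_i\times\mathbb F_i$ from which $t_{\nu-1}$ and $t_\nu$ come. There are at most two such summands, so $\dim\mathcal H_\nu\le32$. These subspaces span $\mathcal H$, and (i) holds.

The $p_\nu$ sum to zero. If all $p_\nu(v)\le0$, they must therefore all vanish. Then every $t_j(v)$ vanishes, and $v=0$. This proves (ii).

A linear combination of the $p_\nu$ has the form

$$\sum_{i=1}^c\Bigl(\beta_i\bigl(|a_i|^2-|b_i|^2\bigr)+2\langle\zeta_i,a_ib_i\rangle\Bigr),\qquad\beta_i\in\mathbb R,\quad\zeta_i\in\mathbb F_i.$$

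Impose $a_i=0$ when $\beta_i\ge0$, and $b_i=0$ when $\beta_i<0$. The resulting subspace has dimension $\sum_ir_i$, and the combination is nonpositive on it. This proves (iii). □

*Proof of Proposition 5.* For $m=2$ take $L=I$. For $m\ge3$ use the data of Lemma 4. Let $P_\nu$ be the self-adjoint operator of $p_\nu$, and let $E_\nu$ be the orthogonal projection onto $\mathcal H_\nu$. Then $E_\nu P_\nu=P_\nu$.

Since $\dim\mathcal S_\nu\ge36$, there are linear maps $J_\nu:\mathcal H\to\mathcal S_\nu$ with $J_\nu^*J_\nu=E_\nu$. Define $F,G:\mathcal H\to\mathcal S$ by

$$Fv:=\operatorname{Diag}(J_1v,\dots,J_mv),\qquad Gv:=\operatorname{Diag}(J_1P_1v,\dots,J_mP_mv).$$

The operator $F^*F=\sum_\nu E_\nu$ is positive definite, so $F$ is injective. Also $F^*G=\sum_\nu P_\nu=0$.

Put $F^+:=(F^*F)^{-1}F^*$. Then $\Pi:=I-FF^+$ is the orthogonal projection onto the orthogonal complement of the range of $F$. Define

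$$L^0:=GF^+-(GF^+)^*+\Pi.$$

The first two terms together are skew-adjoint, and $G^*F=0$ gives $L^0F=G$. Therefore

$$\langle X,L^0(X)\rangle=\|\Pi X\|^2,\qquad\bigl\langle(Fv)_\nu,\ L^0_\nu(Fv)\bigr\rangle=p_\nu(v). \tag{8}$$

Suppose that $\langle X_\nu,L^0_\nu(X)\rangle\le0$ for every $\nu$. Summing and using the first identity in (8), we get $\Pi X=0$, so $X=Fv$ for some $v$. The second identity and Lemma 4(ii) give $v=0$. Thus $\alpha(L^0)>0$.

Fix $0<\eta<\alpha(L^0)$ and let $L:=L^0-\eta I$. Then $\alpha(L)\ge\alpha(L^0)-\eta>0$, so $L$ has the Cartesian $P$-property. For $\theta>0$, (8) gives

$$q_\theta(Fv)=\sum_\nu\theta_\nu p_\nu(v)-\eta\sum_\nu\theta_\nu\|J_\nu v\|^2.$$

The first sum is nonpositive on a subspace of dimension $\ell(m)$, by Lemma 4(iii). The second sum is positive for $v\ne0$. Hence $q_\theta$ is negative definite on the image of that subspace under the injective map $F$.

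If $\operatorname{rank}K<\ell(m)$, this image contains a nonzero element of the kernel of $K$. So $\Theta L+K$ is not monotone. □

We can now combine the upper and lower bounds.

**Corollary 3.** *For every $m\ge2$,*

$$\frac{8m-22}{9}\ \le\ \ell(m)\ \le\ \delta_m\ \le\ u(m).$$

*Moreover, $\delta_m=m-2$ if and only if $m\in\{2,3,4,6,10\}$. The following values are exact, and they are attained with blocks of order 8.*

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 | 15 | 19 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\delta_m$ | 0 | 1 | 2 | 2 | 4 | 4 | 5 | 6 | 8 | 8 | 9 | 10 | 12 | 16 |

*Proof.* The inequalities are (7), Proposition 5 and Proposition 3. For $m\in\{2,3,4,6,10\}$ we have $c(m-1)=1$, so $\ell(m)=m-2=u(m)$. For every other $m$, $u(m)=m-3$.

For the remaining entries of the table, $m-1$ equals, respectively,

$$3+1,\quad5+1,\quad5+2,\quad5+3,\quad9+1,\quad9+2,\quad9+3,\quad9+5,\quad9+9.$$

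Thus $c(m-1)=2$ and $\ell(m)=m-3=u(m)$. □

For the transformation of Proposition 5 with $m\ge3$, continuity gives $\lambda_{\ell(m)}(\theta)\le0$ on all of $\Delta$, although $\alpha(L)>0$. Hence the index $u(m)+1$ in Corollary 2 cannot be lowered for any $m\ge3$ in the table. Also $\ell(m)>\lfloor m/2\rfloor$ for all $m\ge6$. By Proposition 2, these examples then have larger defect than every $P$-matrix of order $m$.

The Cartesian $P$-property implies the $P_2$-property of [11], but not conversely [6, Proposition 3 and Example 1]. A larger version of the example in [6] shows that Proposition 3 has no counterpart for the $P_2$-property.

*Example 1.* Let $m=1$ and $n_1=2h$. Let $J$ consist of $h$ diagonal copies of $\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and put

$$L(X):=(I+J)X(I+J)^T.$$

The map $X\mapsto AXA^T$ has the $P_2$-property whenever $x^TAx>0$ for all $x\neq0$ [12, Corollary 6]. So $L$ has the $P_2$-property.

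If $XJ=-JX$, then $L(X)=(I+J)^2X=2JX$, and therefore

$$\langle X,L(X)\rangle=2\operatorname{tr}[JX^2]=0.$$

The symmetric matrices that anticommute with $J$ are those whose $2\times2$ subblocks all have the form $\begin{pmatrix}a&b\\b&-a\end{pmatrix}$. They form a subspace of dimension $h(h+1)$. Hence $\delta(L)\ge h(h+1)$, which is more than half of $\dim\mathcal S=h(2h+1)$.

By Proposition 1, every $K$ for which $L+K$ has the Cartesian $P$-property has rank at least $h(h+1)$.

## 5. Conclusion

We have measured the reach of the Cartesian $P$-property by the number of directions in which strong monotonicity fails after the best block scaling. For $m\ge2$,

$$\text{Cartesian }P\text{-property}\ \Longrightarrow\ \Theta L+K\text{ is strongly monotone for some }\theta>0\text{ and }\operatorname{rank}K\le u(m).$$

Every such SDLCP thus reduces to the system (2) of at most $u(m)$ equations, each evaluation of which is a strongly monotone SDLCP. The rank $m-2$ is needed exactly for $m=2,3,4,6,10$. For general $m$, the rank bound cannot be lowered below $(8m-22)/9$, even with blocks of order 8. Under the $P_2$-property there is no bound in terms of $m$ at all.

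Two questions remain. First, our upper bound is an existence statement and gives no efficient way to find the scaling. Second, $\delta_m$ is undetermined for $m=14,16,17,18$ and for $m\ge20$; the first open case is $\delta_{14}\in\{10,11\}$. We do not know whether sums of Hopf maps are always extremal, that is, whether $\delta_m=\ell(m)$ for every $m\ge2$.
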